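\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\def\0{\mathbf{0}}
\def\1{\mathbf{1}}
\def\Fix{\mathrm{Fix}}
\def\R{\mathbb{R}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cK{\mathcal{K}}
\newcommand{\gen}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ft}[thm]{Fact}
\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{eg}[thm]{Example}

\title{Sharp hypotheses in order-theoretical fixed point theorems for games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We look for the weakest hypotheses in order-theoretical fixed point theorems, when they are imposed on each player separately and the players interact through arbitrary increasing maps. If infinitely many players are allowed, an interpolation property is necessary and sufficient for Zhou's conclusion on complete lattices. Its restriction to chains plays the same role for Markowsky's conclusion on chain-complete posets. For the mere existence of equilibria, with finite lattices and finitely many players, no weakest hypothesis exists. In this setting we find all the hypotheses that cannot be relaxed for even one player. They are a multivalued Abian-Brown condition, its order dual, and one homological condition for each Morava K-theory, including rational and mod $p$ homology.
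\end{abstract}

\section{Introduction}

Order-theoretical fixed point theorems enter game theory through conditions that are checked for one player at a time. Since Tarski's theorem \cite{Tar55}, these conditions have been weakened by Veinott \cite{Vei92}, Zhou \cite{Zho94}, Calciano \cite{Cal10}, Sabarwal \cite{Sab23} and others. Yu \cite{Yu24} extends Zhou's theorem in two mutually dual ways, and extends the theorems of Abian-Brown \cite{AB61} and Markowsky \cite{Mar76} to correspondences. We ask where such weakenings end, and whether players covered by different theorems can be put in the same game.

\subsection*{Notation}
The least and the largest element of a poset are written $\0$ and $\1$. For subsets, $S\le S'$ means that $s\le s'$ whenever $s\in S$ and $s'\in S'$. A poset is \emph{chain-complete} if every chain, including the empty one, has a supremum. We identify a correspondence $F:T\to2^Y$ with its graph in $T\times Y$. Subscripts $T$ and $Y$ denote the two projections of a point or a subset of $T\times Y$.

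\begin{df}\label{df:game}
A \emph{game} consists of correspondences $F_i:T_i\to2^{Y_i}$ between posets and increasing maps $h_i:\prod_jY_j\to T_i$, where $i$ and $j$ run over a set of players. We say that player $i$ \emph{uses} $F_i$. An \emph{equilibrium} is a point $y\in\prod_jY_j$ with $y_i\in F_i(h_i(y))$ for every $i$.
\end{df}

Thus $F_i$ is the best reply to an aggregate $h_i$. We let $h_i$ depend on $y_i$. To get a game in normal form with an isomorphic poset of equilibria, add a player who copies the whole profile and let everybody else react to the copy.

\subsection*{Structure of equilibria}
A correspondence into a lattice is \emph{ascending} if $y\wedge y'\in F(t)$ and $y\vee y'\in F(t')$ whenever $t\le t'$, $y\in F(t)$ and $y'\in F(t')$.

\begin{ft}[{\cite[Theorem 1]{Zho94}}]\label{ft:Zhou}
On a complete lattice, the fixed points of an ascending correspondence whose values are nonempty subcomplete sublattices form a nonempty complete lattice.
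\end{ft}

\begin{ft}[{\cite[Theorem 9]{Mar76}}]\label{ft:Mar}
On a chain-complete poset, the fixed points of an increasing map $f$ form a chain-complete poset. The least one lies below every $y$ with $f(y)\le y$.
\end{ft}

Yu's multivalued version of Fact \ref{ft:Mar} assumes that one can interpolate between selections \cite[Theorem 6.2 and Remark 6.3]{Yu24}. We use a variant of that assumption, with weak inequalities and with subsets of the graph.

\begin{df}\label{df:interp}
A correspondence $F:T\to2^Y$ is \emph{interpolating} if for every $t\in T$ and any (possibly empty) subsets $U,V\subset F$ with $U_T\le t\le V_T$ and $U_Y\le V_Y$, there is $y\in F(t)$ with $U_Y\le y\le V_Y$. It is \emph{chain-interpolating} if this holds whenever $U$ is a chain.
\end{df}

Our first result says that these conditions cannot be weakened.

\begin{thm}\label{thm:structure}
Consider correspondences between complete lattices (resp.\ chain-complete posets), and games with arbitrary sets of players.
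\begin{enumerate}
\item If every player uses an interpolating (resp.\ chain-interpolating) correspondence, then the equilibria form a nonempty complete lattice (resp.\ a chain-complete poset).
\item If this conclusion holds for every game in which all players use one given correspondence $F$, then $F$ is interpolating (resp.\ chain-interpolating).
\end{enumerate}
\end{thm}

Part 1 follows by the truncation argument of \cite{Cal10,Sab23,Yu24}, and interpolation is close to monotonicity in Sabarwal's star complete set order \cite{Sab23}. The main point is the converse. In Section \ref{sec:game} we also show that asking for the lattice conclusion under every upper bound on the actions leads exactly to the hypotheses of \cite[Theorem 2.7]{Yu24}, taken with weak inequalities.

\subsection*{Existence of equilibria}
If one only asks for an equilibrium, the answer is quite different, already for finite lattices.

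\begin{df}\label{df:domain}
A class $\cC$ of correspondences between nonempty finite lattices is a \emph{domain} if every game with finitely many players, all using members of $\cC$, has an equilibrium. A domain $\cC$ is \emph{sharp} if for every correspondence $F\notin\cC$ between such lattices, there is a game with finitely many players and no equilibrium in which one player uses $F$ and all the others use members of $\cC$.
\end{df}

Sharpness is modeled on the maximal domain theorem of Gul and Stacchetti \cite{GS99} for Walrasian equilibria.

A correspondence $F$ is \emph{upper increasing} if for any $t\le t'$ and $y\in F(t)$, some $y'\in F(t')$ satisfies $y'\ge y$. \emph{Lower increasing} is the dual notion. Let $\cD_\uparrow$ (resp.\ $\cD_\downarrow$) consist of the correspondences between finite lattices that contain an upper (resp.\ lower) increasing correspondence with nonempty values. On a finite lattice, a correspondence with nonempty values covered by the multivalued Abian-Brown theorem \cite[Theorem 6.1]{Yu24} lies in $\cD_\uparrow$. This kind of monotonicity goes back to Smithson \cite{Smi71}. See \cite{CKK26} for recent work on monotone correspondences in games.

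There are also homological fixed point theorems on finite posets, for maps \cite{BB79} and for correspondences satisfying acyclicity conditions \cite{BMW18,CMR20}. Both families of theorems give sufficient conditions, and we know of no classification of the optimal ones.

Let $\cK$ be the set of homology theories consisting of rational homology $H\mathbb{Q}$ and the Morava K-theories $K(p,n)$, where $p$ is prime and $1\le n\le\infty$. Here $K(p,\infty)$ is homology with coefficients in $\mathbb{F}_p$. For every $K\in\cK$, Section \ref{sec:homology} defines a class $\cD_K$. Roughly, $F$ belongs to $\cD_K$ if the order complex of its graph carries a $K$-homology class of degree one over the source.

\begin{thm}\label{thm:main}
The sharp domains of correspondences between finite lattices are exactly
\[\cD_\uparrow,\qquad\cD_\downarrow,\qquad\cD_K\quad(K\in\cK).\]
They are pairwise distinct.
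\end{thm}

Definition \ref{df:domain} involves no topology, and the core of the proof is to make topology appear. A sharp domain other than $\cD_\uparrow$ and $\cD_\downarrow$ must contain two particular correspondences on the four-element Boolean lattice (Section \ref{sec:AB}). Players using these two can imitate every continuous map between cubes (Section \ref{sec:class}). For this we adapt the purification and sampling technique of Deligkas, Fearnley, Hollender and Melissourgos \cite{DFHM22}. The nilpotence theorem \cite{DHS88,HS98} then supplies the theory $K$.

\section{Converse of Zhou's and Markowsky's theorems}

We treat the two cases of Theorem \ref{thm:structure} together. In the lattice case, every subset of a poset is called \emph{admissible}. In the other case, the admissible subsets are the chains, including the empty one. In both cases, the conclusion says that every admissible set of equilibria has a supremum in the poset $E$ of equilibria.

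By taking $V$ as large as possible, we may restate the hypothesis as follows.
\begin{enumerate}[label=$(*)$]
\item\label{it:star} For every admissible $U\subset F$ and every $t\ge U_T$, the set $\{y\in F(t):y\ge U_Y\}$ has a least element $\ell(U,t)$, and $\ell(U,t)$ is increasing in $t$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
1. Let $C\subset E$ be admissible, with supremum $s$ in $\prod_iY_i$. The set $U_i=\{(h_i(c),c_i):c\in C\}$ is an admissible subset of $F_i$. The formula $f_i(y)=\ell_i(U_i,h_i(y))$ defines an increasing self-map $f$ of the chain-complete poset $\{y:y\ge s\}$. Its least fixed point $e$ is an equilibrium. Every equilibrium $y\ge s$ satisfies $f(y)\le y$, so $e\le y$ by Fact \ref{ft:Mar}. Hence $e=\sup_EC$.

2. One-player games with a constant aggregate show that every $F(t)$ has a least element. Assume first that $F$ is a single-valued map $f$. If $s\le t$ and $f(s)\not\le f(t)$, let $h(y)=t$ for $y\ge f(s)$ and $h(y)=s$ otherwise. Then $y=f(h(y))$ has no solution, a contradiction. So $f$ is increasing, and \ref{it:star} holds.

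Otherwise, there are $t_0\in T$ and $k_0<k_1$ in $F(t_0)$. Fix an admissible $U\subset F$ and elements $t,t'$ with $U_T\le t\le t'$. Order $J=U\times\mathbb{N}$ lexicographically. We form a game with one main player and a set $J\cup\{*\}$ of auxiliary players. Every auxiliary player has the constant aggregate $t_0$, and is called \emph{on} when her action is at least $k_1$. The aggregate of the main player is
\[
\begin{cases}
\sup\{u_T:(u,n)\text{ is on for some }n\},&\text{if some player in $J$ is off},\\
t,&\text{if all of $J$ is on and $*$ is off},\\
t',&\text{if all of $J\cup\{*\}$ is on}.
\end{cases}
\]
It is increasing. For $j=(u,n)\in J$, let $e_j$ be the profile where the players $i\le j$ of $J$ choose $k_1$, the other auxiliary players choose $k_0$, and the main player chooses $u_Y$. As $(u,n+1)$ is off, the main aggregate is $u_T$. So the $e_j$ form an admissible subset of $E$. Its upper bounds in $E$ are the equilibria where all of $J$ is on and the main action lies above $U_Y$.

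When $t'=t$, this set of upper bounds is a product, one factor of which is $\{y\in F(t):y\ge U_Y\}$. It has a least element, so $\ell(U,t)$ exists. For general $t'$, list the actions in the order $J$, $*$, main player. Both $(k_1,k_0,\ell(U,t))$ and $(k_1,k_1,\ell(U,t'))$ are upper bounds. The least upper bound lies below the first, so its main action is $\ell(U,t)$. It also lies below the second, so $\ell(U,t)\le\ell(U,t')$.
\end{proof}

\section{Domains and the Abian-Brown theorem}\label{sec:AB}

In Sections \ref{sec:AB} to \ref{sec:class}, lattices are finite and nonempty, and sets of players are finite. An increasing map from a subposet of a finite lattice to a finite lattice extends to an increasing map on the whole lattice: take the join of the values at the points below. The \emph{opponent} of $F:T\to2^Y$ is
\[F^*:Y\to2^T,\qquad F^*(y)=\{t\in T:y\notin F(t)\}.\]
The game $y\in F(t)$, $t\in F^*(y)$ has no equilibrium, so no domain contains both $F$ and $F^*$.

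\begin{df}
A correspondence $H:T\to2^Y$ is \emph{generated} by a class $\cC$ if there are finitely many $F_i:T_i\to2^{Y_i}$ in $\cC$ (possibly none) and increasing maps $h_i:T\times Z\to T_i$ and $o:T\times Z\to Y$, where $Z=\prod_iY_i$, such that
\[z_i\in F_i(h_i(t,z))\text{ for all }i\quad\Longrightarrow\quad o(t,z)\in H(t).\]
The class of all such $H$ is denoted by $\gen{\cC}$.
\end{df}

The class $\gen{\cC}$ contains $\cC$ and all increasing maps. It is closed under finite products, composition and enlarging the graph.

\begin{lm}\label{lm:gen}
\begin{enumerate}
\item One has $\gen{\gen{\cC}}=\gen{\cC}$. If $\cC$ is a domain, then so is $\gen{\cC}$.
\item A sharp domain $\cC$ lies in no larger domain. In particular, $\cC=\gen{\cC}$.
\item A domain is sharp if and only if it contains $F$ or $F^*$ for every $F$.
\end{enumerate}
\end{lm}

\begin{proof}
1. Consider a system $y_j\in H_j(g_j(t,y))$ with increasing maps $g_j$ and $H_j\in\gen{\cC}$. Let $z^j$ and $o_j$ be the auxiliary variables and the output map that generate $H_j$. By Fact \ref{ft:Mar}, the equations $y_j=o_j(g_j(t,y),z^j)$ have a least solution $y(t,z)$, which is increasing in $(t,z)$. Substituting it in the conditions on the $z^j$ gives a system that only uses members of $\cC$. Every solution $z$ of this system yields the solution $y(t,z)$ of the original one. This proves the first assertion. Omitting the parameter $t$ proves the second.

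2. This follows from Definition \ref{df:domain} and Part 1.

3. The game between $F$ and $F^*$ shows sufficiency. Conversely, let $\cC$ be sharp and $F\notin\cC$. Choose a game without equilibrium
\[y\in F(h(y,z)),\qquad z_i\in F_i(h_i(y,z)),\qquad F_i\in\cC.\]
Whenever the conditions on $z$ hold, one has $h(y,z)\in F^*(y)$. So $F^*\in\gen{\cC}=\cC$.
\end{proof}

\begin{thm}\label{thm:upper}
The classes $\cD_\uparrow$ and $\cD_\downarrow$ are sharp domains.
\end{thm}

\begin{proof}
By duality, we only treat $\cD_\uparrow$. In a game, shrink every $F_i$ to an upper increasing correspondence with nonempty values. Starting from $y^0=\0$, we can choose $y^{k+1}\ge y^k$ with $y_i^{k+1}\in F_i(h_i(y^k))$ for all $i$. The sequence stabilizes at an equilibrium. So $\cD_\uparrow$ is a domain.

Let $F\notin\cD_\uparrow$. Let $W$ be the union of all upper increasing correspondences contained in $F$, empty values being allowed. It is upper increasing, so $W(\0)=\emptyset$. Call $(t,y)$ \emph{lost} if no element of $W(t)$ lies above $y$, and put
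\[G(y)=\{t\in F^*(y):(t,y)\text{ is lost}\}.\]
We claim that for every lost pair $(t,y)$, there is $t'\ge t$ in $G(y)$. Take a maximal $t'\ge t$ such that $(t',y)$ is lost. By maximality, $W\cup\{(t',y)\}$ is upper increasing. It is larger than $W$, so $y\notin F(t')$. This proves the claim.

Every pair $(\0,y)$ is lost, so $G$ has nonempty values. If $t\in G(y)$ and $y\le y'$, then $(t,y')$ is lost, so $G$ is upper increasing. Thus $F^*\in\cD_\uparrow$, and Lemma \ref{lm:gen} applies.
\end{proof}

Put $B=\{0,1\}$ and $D=B^2=\{\0,a,b,\1\}$, where $a=(1,0)$ and $b=(0,1)$. Define three correspondences $D\to2^D$ by
\[A(\1)=\{a,b\},\qquad G_0(\0)=\{a,b,\1\},\qquad G_1(\1)=\{\0,a,b\},\]
and by $x\mapsto\{x\}$ at every other point. Then $G_0$ and $G_1$ are order duals of each other. Let $A^\circ$ be the order dual of $A$. The next lemma is in the spirit of results on nondeterministic merging in dataflow networks \cite{PS88}.

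\begin{lm}\label{lm:arbiter}
One has $\cD_\uparrow=\gen{A}$.
\end{lm}

\begin{proof}
Since $A$ is upper increasing, $\gen{A}\subset\cD_\uparrow$. For a finite set $S$, let $\mathrm{Ch}$ be the correspondence on the lattice $B^S$ of subsets that sends $\emptyset$ to $\emptyset$, and a nonempty set to any of its singletons. It lies in $\gen{A}$, as one sees by applying $A$ to all pairs of coordinates in turn.

Let $W:T\to2^Y$ be upper increasing with nonempty values. For $t\in T$ and $P\subset W$, the set
\[N(t,P)=\{(s',y')\in W: s<s'\le t\text{ and }y\le y'\text{ for some }(s,y)\in P\}\]
is increasing in $(t,P)$. Fix $y_0\in W(\0)$, put $P_0=\{(\0,y_0)\}$, and impose $P_{k+1}\in\mathrm{Ch}(N(t,P_k))$ for $0\le k<|T|$. The nonempty $P_k$ are singletons. They form an increasing sequence in $W$ whose first coordinates increase strictly. Since $W$ is upper increasing, the last of these coordinates is $t$. Hence the join of all the second coordinates lies in $W(t)$. This join is an increasing function of $(P_k)_k$, so $W\in\gen{A}$.
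\end{proof}

\begin{cor}\label{cor:three}
A sharp domain $\cC$ other than $\cD_\uparrow$ and $\cD_\downarrow$ contains $G_0$ and $G_1$.
\end{cor}

\begin{proof}
If $A\in\cC$, then $\cD_\uparrow\subset\cC$ by Lemma \ref{lm:arbiter}, and equality follows from Theorem \ref{thm:upper}. Hence $A^*\in\cC$. One has
\[A^*(\0)=\{a,b,\1\},\quad A^*(a)=\{\0,b\},\quad A^*(b)=\{\0,a\},\quad A^*(\1)=D.\]
So $t\in A^*(x)$ implies $x\vee(t_2,t_1)\in G_0(x)$, and $G_0\in\cC$. Dually, $G_1\in\cC$.
\end{proof}

\section{Homological domains}\label{sec:homology}

We collect what we need about Morava K-theories. Part \ref{it:nil} is \cite[Theorem 3]{HS98}. For the other parts see \cite{Rav92}; the complexes in Part \ref{it:type} are due to Mitchell \cite{Mit85}.

\begin{ft}\label{ft:K}
Let $p$ be a prime.
\begin{enumerate}[label=\emph{\alph*})]
\item\label{it:field} The coefficients of every $K\in\cK$ form a graded field, of characteristic $p$ if $K=K(p,n)$. The K\"unneth formula holds for $K$, and $K$-cohomology is the linear dual of $K$-homology.
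\item\label{it:large} For a finite complex $X$ and all large $n$, the total dimensions of $K(p,n)_*X$ and $H_*(X;\mathbb{F}_p)$ agree.
\item\label{it:nil} If a map of finite spectra induces zero in $H\mathbb{Q}$ and in $K(p,n)$ for all $1\le n\le\infty$, then some smash power of it is null after localization at $p$.
\item\label{it:type} For $1\le n<\infty$, there is a finite complex whose reduced $K(p,m)$-homology vanishes for $m<n$ and is nonzero for $n\le m\le\infty$.
\end{enumerate}
\end{ft}

Let $I=[0,1]$. The chains of $B^d$ are the simplices of the standard triangulation of $I^d$. For $z\in I^d$ and $\lambda\in(0,1]$, let $z^\lambda\in B^d$ be the indicator of $\{i:z_i\ge\lambda\}$. The barycentric coordinate $\beta_v(z)$ at $v\in B^d$ is the length of the interval $\{\lambda:z^\lambda=v\}$. It is $2$-Lipschitz for the maximum norm, which is the norm used below. For $P\subset B^d$, put
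\[\mu_P=\sum_{v\in P}\beta_v,\qquad |P|=\{z:\mu_P(z)=1\}=\{z:z^\lambda\in P\text{ for all }\lambda\}.\]
Then $|P|$ is the order complex of $P$, and $|P\times P'|=|P|\times|P'|$. The map
\[\pi_P(z)=\frac1{\mu_P(z)}\sum_{v\in P}\beta_v(z)v\]
is a deformation retraction of $\{\mu_P>0\}$ onto $|P|$ along segments. It does not change a coordinate equal to $0$ or $1$.

\begin{df}
A correspondence $F:B^n\to2^{B^m}$ with $n,m\ge1$ is called \emph{cubical}. Put $\partial F=|F|\cap(\partial I^n\times I^m)$. The projection to $I^n$ induces a pointed map
\[\varepsilon_F:|F|/\partial F\to I^n/\partial I^n=S^n.\]
We say that $F$ is \emph{$K$-essential} if $\varepsilon_F$ is nonzero in reduced $K$-homology.
\end{df}

For ordinary homology, this is the spanning property of Schick, Simon, Spie\.z and Toru\'nczyk \cite{SSST11}, applied to an order complex. One has $\varepsilon_{F\times G}=\varepsilon_F\wedge\varepsilon_G$. By the K\"unneth formula, $F\times G$ is $K$-essential if and only if both $F$ and $G$ are.

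\begin{lm}\label{lm:dual}
If $F$ is cubical and $K\in\cK$, then exactly one of $F$ and $F^*$ is $K$-essential.
\end{lm}

\begin{proof}
View $Q=I^n\times I^m$ inside the sphere $S=\R^{n+m}\cup\{\infty\}$. Put $P=\partial I^n\times I^m$ and $P'=I^n\times\partial I^m$. Then $F$ is $K$-essential if and only if
\[K_*(|F|\cup P,P)\to K_*(Q,P)\cong\widetilde K_{*-1}(P)\]
is nonzero. The target has dimension one. By exactness, this happens if and only if $\widetilde K_*(P)\to\widetilde K_*(|F|\cup P)$ is zero. By Alexander duality and Fact \ref{ft:K} \ref{it:field}, that is equivalent to the vanishing of
\[j:\widetilde K_*\bigl(S\setminus(|F|\cup P)\bigr)\to\widetilde K_*(S\setminus P).\]

Let $X$ be $|F|$ or $\emptyset$. The part of $S\setminus(X\cup P)$ outside the interior of $Q$ is a closed ball with some boundary points removed, so it is contractible. Therefore, compatibly with inclusions,
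\[\widetilde K_*\bigl(S\setminus(X\cup P)\bigr)\cong K_*\bigl(Q\setminus(X\cup P),P'\setminus(X\cup P)\bigr)\cong K_*(Q\setminus X,P'\setminus X).\]
The first isomorphism is excision. The second holds because $P$ meets each of the manifolds $Q\setminus X$ and $P'\setminus X$ only in its boundary.

The complement of $F$ in $B^{n+m}$ is $F^*$ with the factors exchanged. So $\pi_{F^*}$ deforms the pair $(Q\setminus|F|,P'\setminus|F|)$ onto $(|F^*|,\partial F^*)$. Hence $j$ is the map induced by $\varepsilon_{F^*}$.
\end{proof}

For a finite lattice $T$, the map $\sup:B^T\to T$ has the increasing right inverse $t\mapsto[\0,t]$. For $F:T\to2^Y$, let $\widehat F\subset B^T\times B^Y$ be the preimage of $F$ under $\sup\times\sup$. Then $\widehat F$ is cubical, each of $F$ and $\widehat F$ generates the other, and $\widehat{F^*}=(\widehat F)^*$.

\begin{df}
For $K\in\cK$, let $\cD_K$ be the class of all $F$ such that $\widehat F$ is $K$-essential.
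\end{df}

\begin{thm}\label{thm:DK}
For every $K\in\cK$, the class $\cD_K$ is a sharp domain. A cubical correspondence belongs to it if and only if it is $K$-essential.
\end{thm}

\begin{proof}
We first show that the class $\mathcal{E}$ of $K$-essential cubical correspondences is a domain. Given a game, let $F:B^n\to2^{B^m}$ be the product of the correspondences used, and let $h:B^m\to B^n$ collect the aggregates. Then $F\in\mathcal{E}$. If there is no equilibrium, then $F^*$ contains the graph of $h$. This graph projects isomorphically onto the poset $B^m$, so $\varepsilon_{F^*}$ has a right inverse. Thus $F^*\in\mathcal{E}$, contrary to Lemma \ref{lm:dual}.

By Lemma \ref{lm:gen}, the subclass $\cD_K$ of $\gen{\mathcal{E}}$ is a domain. It is sharp by Lemma \ref{lm:dual}, so it equals $\gen{\mathcal{E}}$. If a cubical $F$ is not in $\mathcal{E}$, then $F^*\in\mathcal{E}$, and so $F\notin\cD_K$.
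\end{proof}

To tell these domains apart, we encode maps to spheres by correspondences.

\begin{lm}\label{lm:realize}
Let $f$ be a continuous map from a nonempty finite complex $Z$ to a sphere. There is a cubical $F$ such that for every $K\in\cK$, one has $F\in\cD_K$ if and only if $\widetilde K_*(f)\ne0$.
\end{lm}

\begin{proof}
Up to homotopy, $f$ is a simplicial map to the boundary of the simplex with vertices $1,\dots,n$. Regard the vertex set of $Z$ as a proper subset of $\{1,\dots,m\}$, and put
\[F=\{(f(\sigma),\sigma):\sigma\text{ a simplex of }Z\}\cup\{(\0,\0),(\1,\1)\}\subset B^n\times B^m.\]
The complex $|F|$ is a cone. Its subcomplex $\partial F$ consists of the chains that omit $(\0,\0)$ or $(\1,\1)$. So $\partial F$ is the suspension of the barycentric subdivision of $Z$, and $\partial F\to\partial I^n$ is the suspension of $f$ up to homotopy. The long exact sequences of $(|F|,\partial F)$ and $(I^n,\partial I^n)$ give the result.
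\end{proof}

\begin{cor}\label{cor:distinct}
The domains listed in Theorem \ref{thm:main} are pairwise distinct.
\end{cor}

\begin{proof}
The correspondence $A$ lies in $\cD_\uparrow$ and not in $\cD_\downarrow$. The complex $|A|$ consists of two triangles with a common vertex, and $\partial A$ is a path. Both are contractible, so $A$ lies in no $\cD_K$. Likewise, $A^\circ\in\cD_\downarrow$ lies in no $\cD_K$.

Let $K\ne K'$ in $\cK$. There is a finite complex $X$ that is acyclic for exactly one of them. If the characteristics differ, take a Moore space, and otherwise use Fact \ref{ft:K} \ref{it:type}. Let $f:X\wedge X'\to S^N$ be a Spanier-Whitehead duality map. In every theory of $\cK$ it induces a perfect pairing, which is nonzero exactly when $X$ is not acyclic. Lemma \ref{lm:realize} separates $\cD_K$ from $\cD_{K'}$.
\end{proof}

\section{Classification of sharp domains}\label{sec:class}

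The remaining step does not require sharpness.

\begin{thm}\label{thm:contained}
Every domain containing $G_0$ and $G_1$ is contained in $\cD_K$ for some $K\in\cK$.
\end{thm}

Call $a$ and $b$ the \emph{pure} elements of $D$, and put $\Lambda=\{\0,a,b\}$. A \emph{completion} of $x\in D^r$ is a vector in $\{a,b\}^r$ that agrees with $x$ at every pure entry of $x$. For $s=(s_{jk})\in\{a,b\}^{d\times M}$, define $\nu(s)\in I^d$ by letting $\nu(s)_j$ be the proportion of indices $k$ with $s_{jk}=a$. The next lemma follows the scheme of \cite[Section 3]{DFHM22}.

\begin{lm}\label{lm:average}
Let $r,d,M\ge1$, and let $\varphi:\{a,b\}^r\to I^d$ be any map. There is $H:D^r\to2^{D^{d\times M}}$ in $\gen{G_0,G_1}$ with the following property. If $q\in H(x)$, then $q\in\Lambda^{d\times M}$, and there is a convex combination $c$ of values of $\varphi$ at completions of $x$ such that $\|\nu(s)-c\|\le2/M$ for every completion $s$ of $q$.
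\end{lm}

\begin{proof}
Given $\xi\in D$, take $z\in G_0(\xi)$ and $z'\in G_1(z)$, and form the two elements $(z_1,z_2')$ and $(z_1',z_2)$ of $D$. If $z$ is pure, both equal $z$. In particular, both equal $\xi$ when $\xi$ is pure. If $z$ is not pure, then $z=\1$ and $z'\ne\1$, so at least one of the two is pure.

Fix $L>rM$. Split $\xi$ into $L$ elements by using this operation $L-1$ times, and then apply $G_1$ to each of them. We get $L$ elements of $\Lambda$, at most one of which is not pure. All of them equal $\xi$ if $\xi$ is pure. Doing so for every entry of $x$, we obtain samples $x^1,\dots,x^L\in\Lambda^r$. At most $r$ samples have an entry $\0$. The others, called \emph{good}, are completions of $x$.

For $1\le j\le d$, put
\[\alpha_j=\frac1L\sum_{x^l\text{ good}}\varphi_j(x^l),\qquad\gamma_j=1-\frac1L\sum_{x^l\text{ good}}\bigl(1-\varphi_j(x^l)\bigr).\]
These formulas make sense on all of $(\Lambda^r)^L$, with ``good'' meaning that all entries are pure, and $\alpha_j\le\gamma_j$ there. A good sample is maximal in $\Lambda^r$, so $\alpha_j$ is increasing and $\gamma_j$ is decreasing. Therefore
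\[q_{jk}=\begin{cases}a,&k/M\le\alpha_j,\\ b,&k/M>\gamma_j,\\ \0,&\text{otherwise}\end{cases}\qquad(1\le k\le M)\]
is an increasing function on $(\Lambda^r)^L$. Extend it to $(D^r)^L$, and let $H(x)$ be the set of all $q$ obtainable from $x$ in this way. Then $H\in\gen{G_0,G_1}$.

Let $c$ be the mean of $\varphi$ over the good samples. Then $\alpha_j\le c_j\le\gamma_j$ and $\gamma_j-\alpha_j\le r/L<1/M$. Every completion $s$ of $q$ satisfies $\alpha_j-1/M\le\nu(s)_j\le\gamma_j$. The estimate follows.
\end{proof}

We now let a member of a domain play against an arbitrary continuous map.

\begin{lm}\label{lm:cont}
Let $\cC$ be a domain containing $G_0$ and $G_1$, and let $F:B^n\to2^{B^m}$ be a cubical member of $\gen{\cC}$. For every continuous map $g:I^n\times I^m\to I^n$, there is $z=(x,w)$ with $g(z)=x$ and $\mu_F(z)\ge1/(m+1)$.
\end{lm}

\begin{proof}
Put $d=n+m$ and fix $M\ge1$. We construct a two-player game.

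First we pass from an action $y\in B^m$ to a point of $I^m$. The vector $\theta(y)=((y_i,y_j))_{i<j}$ has entries in $D$ and is increasing in $y$. View a vector $\tau=(\tau_{ij})_{i<j}$ of pure elements as a tournament, where $i$ beats $j$ if $\tau_{ij}=a$ and $j$ beats $i$ if $\tau_{ij}=b$. Define $w(\tau)\in I^m$ by
\[w(\tau)_i=\frac{1+\text{number of wins of }i}{m+1}.\]
Suppose that $y$ has $k$ zeros and that $\tau$ completes $\theta(y)$. Then every index $i$ with $y_i=1$ beats every index $j$ with $y_j=0$. Hence $w(\tau)_i\ge(k+1)/(m+1)$ if $y_i=1$, and $w(\tau)_j\le k/(m+1)$ if $y_j=0$. These inequalities pass to every convex combination $w$ of such points. So $w^\lambda=y$ on an interval of length at least $1/(m+1)$, which means that
\begin{equation}\label{eq:mass}
\sum_{t\in B^n}\beta_{(t,y)}(x,w)\ge\frac1{m+1}\qquad\text{for every }x\in I^n.
\end{equation}

Next we define the aggregate of the player using $F$. For $q\in\Lambda^{d\times M}$, put
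\[C(q)=\{v\in B^d\setminus F:\beta_v(\nu(s))>0\text{ for every completion $s$ of $q$}\}.\]
This set is a chain. It grows with $q$, because a larger $q$ has fewer completions. Thus
\[\psi(y,q)=\sup\{t\in B^n:(t,y')\in C(q)\text{ for some }y'\le y\}\]
is increasing. Extend it to $B^m\times D^{d\times M}$.

Let $H$ be given by Lemma \ref{lm:average} for $\varphi(s,\tau)=(g(\nu(s)),w(\tau))$. As $\gen{\cC}$ is a domain, the game
\[y\in F(\psi(y,q)),\qquad q\in H(q,\theta(y))\]
has an equilibrium $(y,q)$. Let $c=(x,w)$ be the point provided by Lemma \ref{lm:average}. Then \eqref{eq:mass} holds. Moreover, $x$ is a convex combination of values of $g$ at points within $2/M$ of $c$.

We claim that $C(q)$ has no element with second coordinate $y$. Otherwise, the largest element $(t,y')$ of the chain $C(q)$ with $y'\le y$ has $y'=y$ and $t=\psi(y,q)$. It lies outside $F$, which contradicts $y\in F(\psi(y,q))$.

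By the claim, for every $(t,y)\notin F$ there is a completion $s$ of $q$ with $\beta_{(t,y)}(\nu(s))=0$. Hence $\beta_{(t,y)}(c)\le4/M$. From \eqref{eq:mass}, we get
\[\mu_F(c)\ge\frac1{m+1}-\frac{2^{n+2}}M.\]
Let $M\to\infty$. By uniform continuity of $g$, every cluster point $z$ of the points $c$ has the required properties.
\end{proof}

\begin{lm}\label{lm:notnull}
For $\cC$ and $F$ as in Lemma \ref{lm:cont}, the map $\varepsilon_F$ is not stably null.
\end{lm}

\begin{proof}
Assume the contrary. Adding unused coordinates to the source keeps $F$ in $\gen{\cC}$ and suspends $\varepsilon_F$. So we may assume $n\ge m+4$, whence $\dim|F|\le2n-4$. By Freudenthal's theorem, for complexes of at most this dimension, homotopy classes of maps to $S^{n-1}$ correspond bijectively to stable cohomotopy classes of degree $n-1$.

In the stable cohomotopy sequence of $(|F|,\partial F)$, the coboundary of the projection $\partial F\to\partial I^n$ is $\pm\varepsilon_F=0$. By exactness and the homotopy extension property, this projection extends to a continuous map $\rho:|F|\to\partial I^n$.

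On the compact set $\{\mu_F\ge1/(m+1)\}$, put $g(z)=\1-\rho(\pi_F(z))$. By Tietze's theorem, $g$ extends to a map $I^n\times I^m\to I^n$. Take $z=(x,w)$ from Lemma \ref{lm:cont}. Then $x=g(z)\in\partial I^n$, so $x_i\in\{0,1\}$ for some $i$. The map $\pi_F$ keeps this coordinate. Hence $\pi_F(z)\in\partial F$ and $\rho(\pi_F(z))_i=x_i$. This gives $x_i=1-x_i$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:contained}]
Suppose that the domain $\cC$ contains $G_0$ and $G_1$ and lies in no $\cD_K$. For every $K\in\cK$, there is a cubical $F_K\in\gen{\cC}$ that is not $K$-essential. Write $\varepsilon_K$ for the stable class of $\varepsilon_{F_K}$.

The class $\varepsilon_{H\mathbb{Q}}$ is a stable map of finite complexes that vanishes in rational homology. So it has a finite order $e$, and it vanishes in $K(p,n)$ whenever $p\nmid e$.

Now let $p\mid e$. A map of finite spectra vanishes in a theory $K$ if and only if the $K$-dimension of its cofiber is the sum of those of its source and target. By Fact \ref{ft:K} \ref{it:large}, the class $\varepsilon_{K(p,\infty)}$ therefore vanishes in $K(p,n)$ for all large $n$.

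Only finitely many theories remain. Hence there is a finite product $F$ of correspondences $F_K$, one of which is $F_{H\mathbb{Q}}$, such that $\varepsilon_F$ vanishes in every theory of $\cK$. Every smash power of $\varepsilon_F$ is killed by $e$. By Fact \ref{ft:K} \ref{it:nil}, a large smash power vanishes after localization at each prime dividing $e$, so it is stably null. This power is $\varepsilon_{F\times\dots\times F}$, and $F\times\dots\times F\in\gen{\cC}$. That contradicts Lemma \ref{lm:notnull}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorems \ref{thm:upper} and \ref{thm:DK} and Corollary \ref{cor:distinct}, the listed classes are distinct sharp domains. Let $\cC$ be a sharp domain other than $\cD_\uparrow$ and $\cD_\downarrow$. By Corollary \ref{cor:three} and Theorem \ref{thm:contained}, it lies in some $\cD_K$. Equality follows from Lemma \ref{lm:gen}.
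\end{proof}

\begin{rk}
We do not know whether every domain lies in a sharp one. This holds for domains containing both $G_0$ and $G_1$ by Theorem \ref{thm:contained}, and for those containing $A$ or $A^\circ$ by Theorem \ref{thm:upper} and Lemma \ref{lm:arbiter}.
\end{rk}

\section{Application to games with complementarities}\label{sec:game}

We return to arbitrary complete lattices $T$ and $Y$. Say that $F:T\to2^Y$ satisfies \emph{Yu's conditions} if the following hold.
\begin{itemize}
\item Every value $F(t)$ is nonempty. For every nonempty chain in $F(t)$, its supremum in $Y$ and some lower bound belong to $F(t)$.
\item For any $t\le t'$, $y\in F(t)$ and $y'\in F(t')$, one has $y\vee y'\in F(t')$, and some element of $F(t)$ lies below $y\wedge y'$.
\end{itemize}
This is one of the two dual sets of hypotheses in \cite[Theorem 2.7]{Yu24}, with $t\le t'$ in place of $t<t'$.

\begin{lm}\label{lm:Yu}
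A correspondence satisfying Yu's conditions, or their order duals, is interpolating.
\end{lm}

\begin{proof}
Interpolation is self-dual, so assume Yu's conditions. By Zorn's lemma, the downward directed set $F(t)$ has a least element $m(t)$. The second condition makes $m$ increasing. As $F(t)$ is closed under binary joins and suprema of nonempty chains, induction on cardinality shows that it is closed under all nonempty suprema. For $U,V,t$ as in Definition \ref{df:interp}, the element $m(t)\vee\sup U_Y$ therefore belongs to $F(t)$. It lies between $U_Y$ and $V_Y$.
\end{proof}

For a payoff $u:Y\times T\to\R$ and $S\subset Y$, put $R_S(t)=\argmax_{y\in S}u(y,t)$. Together with Theorem \ref{thm:structure}, the next result identifies the hypotheses of Yu and of Zhou as the exact conditions for the lattice conclusion to survive bounds on the actions.

\begin{thm}\label{thm:caps}
Let $T$ and $Y$ be complete lattices, and let $u:Y\times T\to\R$.
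\begin{enumerate}
\item All the $R_{[\0,c]}$ with $c\in Y$ are interpolating if and only if they all satisfy Yu's conditions.
\item All the $R_{[b,c]}$ with $b\le c$ in $Y$ are interpolating if and only if they are all ascending with nonempty subcomplete values.
\end{enumerate}
\end{thm}

\begin{proof}
In both parts, sufficiency follows from Lemma \ref{lm:Yu}. For necessity, write $R=R_{[b,c]}$, with $b=\0$ in Part 1. Let $U\subset R$ satisfy $U_T\le t$ and contain a point $(t,y)$. Put $s=\sup U_Y$. Then $U\subset R_{[b,s]}$. By interpolation, $R_{[b,s]}(t)$ contains an upper bound of $U_Y$, which must be $s$. So $u(s,t)\ge u(y,t)$, and $s\in R(t)$. This gives all the required closure properties for joins and suprema.

In Part 1, the remaining conditions hold because $\min R(t)$ exists and is increasing, by \ref{it:star} with $U=\emptyset$. In Part 2, the dual argument treats meets and infima.
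\end{proof}

Players of the two dual types can be mixed without losing the lattice structure.

\begin{cor}
Consider a normal form game whose strategy sets are complete lattices. Assume that every player satisfies either the assumptions made on a player of a partially quasi-supermodular game in \cite[Theorem 7.6]{Yu24}, or the same assumptions with the orders of all strategy sets reversed. Then the Nash equilibria form a nonempty complete lattice.
\end{cor}

\begin{proof}
The proof of \cite[Theorem 7.6]{Yu24} derives Yu's conditions for each best reply from the assumptions on that player alone. Apply Lemma \ref{lm:Yu} and Theorem \ref{thm:structure}.
\end{proof}

By contrast, no two sharp existence theorems can be mixed. If $F$ belongs to one sharp domain and not to another, then $F^*$ belongs to the latter, and the game between $F$ and $F^*$ has no equilibrium.

\begin{eg}
Let $p$ be a prime. Apply the construction of Lemma \ref{lm:realize} to the $p$-fold covering of the boundary of a triangle by a cycle of length $3p$. This gives a correspondence $F:B^3\to2^{B^{3p+1}}$ which is upper and lower increasing with nonempty values. It lies in $\cD_K$ exactly when the characteristic of $K$ is not $p$. So the sharp domains containing $F^*$ are exactly the $\cD_{K(p,n)}$ with $1\le n\le\infty$.

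Every correspondence with an increasing selection lies in every sharp domain. Hence a finite game has an equilibrium as soon as each player either uses $F^*$ or is partially quasi-supermodular with the single crossing property. This holds although $F^*$ belongs to neither $\cD_\uparrow$ nor $\cD_\downarrow$. The guarantee is lost if one admits a single player using $F$.
\end{eg}

\end{document}
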